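# Optimal Finite-Sample Guarantees for Sequential Prediction and Lossless Compression via Rank Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the minimax redundancy of Markov sources with a prescribed letter distribution. The result holds for every sequence length, alphabet size and order. It needs no mixing assumption, only that no letter has probability above 9/10. The optimum is attained by hierarchical context tree weighting over a decomposition tree that depends only on the frequency ranks of the letters. No predictor improves on this algorithm by more than a constant factor, even if it knows the exact letter probabilities, the order and the length. The customary Huffman decomposition shares this property under power-law letter frequencies, but in general it can lose a factor of order $\log n/\log\log n$.

## 1. Introduction

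Predicting a discrete sequence under the log-loss and compressing it without loss are two forms of one problem. In both, the price of not knowing the source is the redundancy. For Markov sources of order $D$ over $k$ letters, the best redundancy on $n$ symbols is asymptotic to $\frac12k^D(k-1)\ln n$ (Rissanen, 1984; Jacquet and Szpankowski, 2004). This formula says little about text, where $n$ is far below $k^{D+1}$ and the letter frequencies are very uneven.

A successful method in this regime arranges the letters as the leaves of a binary tree and predicts each branching decision by context tree weighting (CTW) (Tjalkens et al., 1994; Volf, 2002). Begleiter and El-Yaniv (2006) named this method DECO and bounded its redundancy. They also showed that the Huffman tree of the letter frequencies minimizes a worst-case form of their bound.

They left two questions open. One is which decomposition tree should be used. The other, which they singled out as perhaps the most important, is to find a redundancy lower bound that holds for short sequences. Without such a bound one cannot tell how far DECO is from the best possible predictor.

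Our main contribution answers both questions, up to absolute constants, for sources of a given order and letter distribution $\mu$. We define an explicit function $\Phi$ and a *rank tree*, which depends only on the ordering of the letters by frequency. Theorem 13 states that if $\max_\sigma\mu_\sigma\le 9/10$, then for all $n$, $k$ and $D\ge1$,

$$c\,\Phi(n,D,\mu)\ \le\ \text{minimax redundancy}\ \le\ \text{redundancy of DECO with the rank tree}\ \le\ C\,\Phi(n,D,\mu).$$

The lower bound holds for the average redundancy, and the upper bound also has a version for individual sequences.

We derive three further results.

1. The minimax redundancy of the class of all order-$D$ sources is determined up to absolute constants for every $n$, $k$ and $D$.
2. Under Zipf's law with exponent $\alpha>1$, the redundancy grows like $n^{(D+1)/(D+\alpha)}$ until $n$ reaches $k^{D+\alpha}$.
3. Huffman's tree is optimal within a constant factor under power-law frequencies, but can lose an unbounded factor otherwise. Every balanced tree is within a factor $O(\log k)$ of the optimum.

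We close this section with some terms. The alphabet is $\Sigma=\{1,\dots,k\}$, logarithms are natural, $y_+=\max\{y,0\}$ and $\ln_+y=(\ln y)_+$. We write $F\lesssim G$ if $F\le CG$ for an absolute constant $C$, and $F\asymp G$ if also $G\lesssim F$.

A predictor $Q$ receives an initial context $\mathbf x_{1-D}^0$ and assigns probabilities to the continuations $\mathbf x_1^n$. Its *point-wise redundancy* with respect to a source $P$ is

$$R_Q(\mathbf x,P)=\ln P(\mathbf x_1^n\mid \mathbf x_{1-D}^0)-\ln Q(\mathbf x_1^n\mid \mathbf x_{1-D}^0).$$

Its *average redundancy* $\bar R_Q(P)$ is the expectation of this quantity when $\mathbf X=\mathbf X_{1-D}^n$ is drawn from $P$.

## 2. Preliminaries

We first define the comparison class and recall the DECO algorithm. We then introduce $\Phi$ and prove the estimates shared by the upper and lower bounds. Earlier work is discussed in Section 6.

### 2.1 Sources with a Given Letter Distribution

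Fix $D\ge1$. A *word* is a string $w\in\Sigma^{D+1}$. We write $w=s\sigma=au\sigma$, where $s\in\Sigma^D$ is its *context*, $a$ and $\sigma$ are letters, and $u\in\Sigma^{D-1}$ is its *middle*.

A stationary order-$D$ source is specified by its *word law* $\nu$. This is a distribution on words whose first $D$ letters and last $D$ letters have the same law $\pi$. The initial context is drawn from $\pi$, and $P(\sigma\mid s)=\nu(s\sigma)/\pi(s)$. Every stationary tree source of depth at most $D$ has this form.

Let $\mathcal M_D(\mu)$ be the set of these sources whose one-letter marginal is $\mu$. Define

$$R^*(n,D,\mu)=\inf_Q\ \sup_{P\in\mathcal M_D(\mu)}\bar R_Q(P).\tag{1}$$

The predictor in (1) may depend on $n$, $D$ and $\mu$.

We number the letters so that $\mu_1\ge\mu_2\ge\cdots$. Letters of probability zero never occur and are omitted from all sums. **Throughout, we assume that $\mu_1\le 9/10$.**

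Suppose that $P_\theta\in\mathcal M_D(\mu)$, where $\theta=(\theta_q)$ is random with independent coordinates, and that $\pi$ does not depend on $\theta$. The usual Bayesian argument gives

$$R^*(n,D,\mu)\ \ge\ I(\theta;\mathbf X_1^n\mid \mathbf X_{1-D}^0)=I(\theta;\mathbf X)\ \ge\ \sum_qI(\theta_q;\mathbf X).\tag{2}$$

### 2.2 The DECO Algorithm

A *decomposition tree* $T$ is a full binary tree whose leaves are the letters. Each letter determines one binary decision at each of its ancestors.

For an internal node $v$ and a string $s$, consider the times $1\le i\le n$ at which $x_i$ lies below $v$ and is immediately preceded by $s$. Let $n_{s,v}$ be the number of these times. Let $\mathrm{KT}_v(s)$ be the probability that the add-half estimator of Krichevsky and Trofimov (1981) gives to the decisions made at $v$ at these times.

Given a depth bound $D'$, put $W_v(s)=\mathrm{KT}_v(s)$ if $|s|=D'$, and

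$$W_v(s)=\tfrac12\mathrm{KT}_v(s)+\tfrac12\prod_{a\in\Sigma}W_v(as)\qquad\text{if }|s|<D'.\tag{3}$$

DECO assigns the probability $\prod_vW_v(\epsilon)$, where $\epsilon$ is the empty string. We allow any $D'\ge D$ and pad the initial context arbitrarily.

We use one standard fact (Willems et al., 1995; Begleiter and El-Yaniv, 2006, Theorem 7). On $N\ge1$ symbols from an alphabet of size $j$, the add-half estimator has point-wise redundancy at most $\frac{j-1}2\ln N+\ln j$ with respect to every memoryless source.

### 2.3 Flattened Letter Distributions

A source in $\mathcal M_D(\mu)$ can gather its rare letters into bursts, inside which the letter frequencies are much flatter than $\mu$. To describe such bursts, for $t>0$ put

$$m_t=\sum_\sigma\min\{\mu_\sigma,t\},\qquad p_t(\sigma)=\frac{\min\{\mu_\sigma,t\}}{m_t},\qquad K_t=\frac{m_t}{t}.$$

Thus a fraction $m_t$ of the text can have letter frequencies $p_t$, and $K_t$ is the effective alphabet size there. The function $m_t$ is non-decreasing and $K_t$ is non-increasing. We extend $p_t$ to strings as a product measure.

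A *level* is a number $t\in(0,\mu_2]$. At every level, the largest value of $p_t$ is $p_t(1)=p_t(2)=1/K_t\le1/2$. At the top level $t=\mu_2$ we have $m_t\ge1-\mu_1\ge1/10$.

**Definition 1** *For $\tau>0$ let*

$$\rho(\tau)=\sup_{0<t\le\mu_2}\ m_t\sum_{s\sigma\in\Sigma^{D+1}}p_t(s\sigma)\,\ln_+\frac{e}{\max\{p_t(\sigma),\ \tau m_tp_t(s\sigma)\}},\qquad \Phi(n,D,\mu)=\int_0^n\rho(\tau)\,d\tau.\tag{4}$$

The function $\rho$ is non-increasing and at most $\ln(ek)$. Informally, it is the excess loss per symbol after $\tau$ symbols. A word is charged when its expected count $\tau m_tp_t(w)$ is small, and the charge is capped by the cost of naming its last letter.

Now fix $\tau$ and a level $t$, and drop the subscript $t$. Let $Y(\sigma)=\ln_+(t/\mu_\sigma)$, so that $p(\sigma)=e^{-Y(\sigma)}/K$. Extend $Y$ additively to strings. Define

$$L=\ln\frac{\tau m}{K^{D+1}},\qquad Z(u)=Y(u)-L,\qquad \kappa=1+\ln K,\qquad b_s=eK\,e^{L-Y(s)}.$$

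If $|s|=D$, then $b_s=e\tau m\,p(s)$. For a word $w=s\sigma$ let

$$f(w)=\ln_+\frac{e}{p(\sigma)\max\{1,b_s\}}=\min\big\{\kappa+Y(\sigma),\ (Y(w)-L)_+\big\}.\tag{5}$$

Below, $Y$ without an argument denotes $Y(\sigma)$ for a letter $\sigma$ drawn from $p$, and $U$ is a middle drawn from $p$.

**Lemma 2** *For every $\tau$ there is a largest level at which $\Pr(Y(U)\ge2L)\ge1/2$. We call it the critical level. At this level $\Pr(Z(U)\ge0)\ge1/2$. If the critical level is below $\mu_2$, then also $\Pr(Y(U)\le2L)\ge1/2$, and in particular $L\ge0$.*

**Proof** The quantities $p(u)$ and $Y(u)-2L$ are continuous in $t$. Hence $\Pr(Y(U)\ge2L)$ and $\Pr(Y(U)\le2L)$ are upper semicontinuous in $t$.

The first probability equals one for small $t$, because $L\to-\infty$. So the largest level exists. Above it the second probability exceeds $1/2$, and we pass to the limit. Finally, $Y(U)\ge2L$ and $Y(U)\ge0$ together imply $Z(U)\ge0$. ∎

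At the critical level we put

$$\hat\rho(\tau)=m\,\big[\,1+\mathbb EY+\mathbb E\min\{\ln K,\,Z(U)_+\}\big].\tag{6}$$

**Definition 3** *A nonnegative measure $\nu$ on words is* dominated *if its total mass is at most one and $\nu(w_i=\sigma)\le\mu_\sigma$ for every coordinate $i$ and every letter $\sigma$ with $\mu_\sigma<\mu_2$.*

The next lemma says that at the critical level, arbitrary dependence between letters costs at most a constant factor more than independence. This is what makes our upper bound uniform in $D$.

**Lemma 4** *At the critical level, every dominated $\nu$ satisfies $\sum_w\nu(w)f(w)\le60\,\hat\rho(\tau)$.*

**Proof** If $Y(\sigma)>0$, then $\mu_\sigma<\mu_2$ and $\mu_\sigma=mp(\sigma)$. Hence for every coordinate $i$ and every function $F\ge0$ with $F(0)=0$,

$$\sum_w\nu(w)F(Y(w_i))\le m\,\mathbb EF(Y).\tag{7}$$

Let $\psi(y)=\min\{\kappa,(y-L)_+\}$. By (5),

$$f(au\sigma)\le Y(a)+Y(\sigma)+\psi(Y(u)).$$

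By (7), the first two terms contribute at most $2m\,\mathbb EY$. It therefore suffices to show that $\sum_w\nu(w)\psi(Y(u))\le60\,m\,\mathbb E\psi(Y(U))$.

Put $\lambda=\max\{L,\kappa\}$, $\xi(y)=\min\{1,y/\lambda\}$ and $\eta=(D-1)\,\mathbb E\xi(Y)$. We claim that

$$\sum_w\nu(w)\xi(Y(u))\ \le\ \min\{1,m\eta\}\ \le\ 10m\min\{1,\eta\}\ \le\ 20m\,\mathbb E\xi(Y(U)).\tag{8}$$

The first inequality follows from (7) and the subadditivity of $\xi$.

The second is immediate if $t=\mu_2$, since then $m\ge1/10$. If $t<\mu_2$, consider $\sum_i\xi(Y(U_i))$. It has mean $\eta$ and variance at most $\eta$, and by Lemma 2 it is at most $2$ with probability at least $1/2$. Chebyshev's inequality forces $\eta\le6$, which gives the second inequality in this case too.

For the third, independence gives

$$\mathbb E\xi(Y(U))\ge1-\prod_i\big(1-\mathbb E\xi(Y(U_i))\big)\ge1-e^{-\eta}\ge\tfrac12\min\{1,\eta\}.$$

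Next, the definitions give, for $y\ge0$,

$$\psi(y)\le\min\{\kappa,(-L)_+\}+\kappa\xi(y),\qquad \kappa\xi(y)\le\min\{\kappa,y\}\le\psi(y)+\min\{\kappa,L_+\}.$$

We also have $\min\{\kappa,|L|\}\le2\,\mathbb E\psi(Y(U))$. For $L<0$ this holds because $\psi\ge\min\{\kappa,|L|\}$ everywhere. For $L\ge0$ it holds because $\Pr(Y(U)\ge2L)\ge1/2$.

Finally, $L<0$ occurs only when $t=\mu_2$, and then $\nu$ has total mass at most $10m$. Combining these facts with (8),

$$\sum_w\nu(w)\psi(Y(u))\le20m\big[\mathbb E\psi(Y(U))+\min\{\kappa,|L|\}\big]\le60m\,\mathbb E\psi(Y(U)).\qquad∎$$

**Lemma 5** *Let $A(\tau)=\sup_t\sum_w\min\{1,\tau m_tp_t(w)\}$, where the supremum is over levels. Then $\rho(\tau)\asymp\hat\rho(\tau)$ and $A(\tau)\lesssim\tau\rho(\tau)$.*

**Proof** The logarithm in (4) equals $\min\{\kappa+Y(\sigma),(1+Y(w)-L)_+\}$. When $Z(u)\ge0$, this is at least $1+Y(\sigma)+\min\{\ln K,Z(u)\}$. Taking the critical level and using Lemma 2, we get $\rho\ge\hat\rho/2$.

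For the converse, keep one level $t$ fixed and let $t'$ be any level. The measure $\nu=m_{t'}p_{t'}$ on words is dominated. Put

$$c_w=\tau\nu(w),\qquad c_s=\sum_\sigma c_{s\sigma},\qquad y_{s\sigma}=\min\{1,c_s\}\max\{1,b_s\}\,p(\sigma).$$

The expression in (4) at $t'$, multiplied by $\tau$, equals

$$\sum_{w=s\sigma}c_w\ln_+\frac{e\min\{1,c_s\}}{c_w}\ \le\ \sum_wc_wf(w)+\sum_wc_w\ln_+\frac{y_w}{c_w}\ \le\ \sum_wc_wf(w)+\sum_wy_w.$$

Now $\sum_wy_w\le\sum_sb_s+\sum_{s:\,b_s<1}c_s$. The first sum is $e\tau m$. The second is at most $\sum_wc_wf(w)$, because $f(s\sigma)\ge1$ when $b_s<1$. Hence, for every level $t$,

$$\rho(\tau)\le em+2\sup_{\nu\text{ dominated}}\sum_w\nu(w)f(w).\tag{9}$$

At the critical level, Lemma 4 gives $\rho\lesssim\hat\rho$.

Finally, $\min\{1,c_w\}\le b_sp(\sigma)+c_wf(w)$, because $f(w)\ge1$ when $b_sp(\sigma)<1$. Summing over $w$ and applying Lemma 4 gives $A(\tau)\lesssim\tau\hat\rho(\tau)$. ∎

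## 3. Redundancy Bounds for Regular Decompositions

This section isolates the property of a decomposition tree that our upper bound needs. Theorem 7 gives the bound, and Section 3.1 exhibits a tree that has the property for every letter distribution with the same ordering.

The *effective rank* of a letter is

$$r_\sigma=K_{\mu_\sigma}=\sum_a\min\{1,\mu_a/\mu_\sigma\}.$$

Clearly $r_\sigma\ge\sigma$. The monotonicity of $m_t$ and $K_t$ gives $p_t(\sigma)\le1/r_\sigma$ for every $t$.

**Definition 6** *A tree $T$ is* $\beta$-regular *for $\mu$ if there are sets $V_b$ of internal nodes, increasing with $b\ge1$, such that $|V_b|\le\beta b$ and every letter $\sigma$ with $\mu_\sigma>0$ has at most $\beta\ln_+(er_\sigma/b)$ ancestors outside $V_b$.*

**Theorem 7** *Let $T$ be $\beta$-regular for $\mu$, and run DECO with $T$ and any depth bound $D'\ge D$.*

*(i) Let $n_w$ be the number of times $1\le i\le n$ with $\mathbf x_{i-D}^i=w$. If $(n_w/N)_w$ is dominated for some $N>0$, then $R_{\rm DECO}(\mathbf x,P)\lesssim\beta\,\Phi(N,D,\mu)$ for every order-$D$ source $P$.*

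*(ii) For every $P\in\mathcal M_D(\mu)$, we have $\bar R_{\rm DECO}(P)\lesssim\beta\,\Phi(n,D,\mu)$.*

**Proof** Fix $\tau$ and its critical level. For $|s|\le D$, let $V(s)=V_{b_s}$ if $b_s\ge1$, and let $V(s)=\emptyset$ otherwise. Extending $s$ can only shrink $V(s)$.

Let $o(s\sigma)$ be the number of ancestors of $\sigma$ outside $V(s)$. If $b_s\ge1$, then $o(s\sigma)\le\beta f(s\sigma)$, since $r_\sigma\le1/p(\sigma)$. If $b_s<1$, then $o(s\sigma)\le|V_1|+\beta\ln(er_\sigma)\le2\beta f(s\sigma)$. Moreover, $\sum_{|s|=j}b_s=e\tau mK^{j-D}$ and $K\ge2$. Therefore

$$o(w)\le2\beta f(w),\qquad \sum_{|s|\le D}|V(s)|\le2e\beta\tau m.\tag{10}$$

For a dominated $\nu$, let $\nu(s,v)$ be the total mass of the words $s\sigma$ with $\sigma$ below $v$. Then

$$\sum_{|s|=D}\sum_v\min\{1,\tau\nu(s,v)\}\ \le\ \sum_{|s|=D}|V(s)|+\tau\sum_w\nu(w)o(w)\ \lesssim\ \beta\tau\rho(\tau),\tag{11}$$

where the last step uses (10) and Lemmas 4 and 5.

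We now turn to the algorithm. Let $\gamma(z)=\int_0^z\min\{1,y\}\,dy/y$. This concave function equals $z$ for $z\le1$ and $1+\ln z$ for $z\ge1$.

Each $P(\sigma\mid s)$ is a product of branching probabilities over the ancestors of $\sigma$. Let $P_v(s)$ be the product of the factors that belong to $v$ at the times counted by $n_{s,v}$, and let $\ell_v(s)=\ln(P_v(s)/W_v(s))$. The redundancy equals $\sum_v\ell_v(\epsilon)$.

If $n_{s,v}=0$, then $\ell_v(s)=0$. In general $W_v(s)\ge\frac12\mathrm{KT}_v(s)$. Recursion (3) and the add-half bound now give three inequalities:

- (a) $\ell_v(s)\le\ln2+\sum_a\ell_v(as)$ if $|s|<D$.
- (b) $\ell_v(s)\le2\gamma(n_{s,v})$ if $|s|=D$.
- (c) $\ell_v(s)\le3n_{s,v}$ for every $s$. Here we use $P_v(s)\le1$ and compare the add-half estimator with a fair coin.

Take the sets $V(s)$ for $\tau=N$. For each $v$, start from $\epsilon$ and apply (a) as long as $v\in V(s)$ and $|s|<D$. Stop with (c) when $v\notin V(s)$, and otherwise with (b). By (10),

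$$R_{\rm DECO}(\mathbf x,P)\le2\sum_{|s|=D}\sum_v\gamma(n_{s,v})+2e\beta Nm+6\beta\sum_wn_wf(w).\tag{12}$$

Suppose that $n_w=N\nu(w)$ with $\nu$ dominated. Since

$$\gamma(N\nu(s,v))=\int_0^N\min\{1,\tau\nu(s,v)\}\,\frac{d\tau}\tau,$$

inequality (11) bounds the first term of (12) by a constant times $\beta\Phi(N,D,\mu)$. By Lemmas 4 and 5, the other two terms are $\lesssim\beta N\rho(N)\le\beta\Phi(N,D,\mu)$. This proves (i).

The right side of (12) is concave in the counts. Under $P\in\mathcal M_D(\mu)$ we have $\mathbb En_w=n\nu(w)$, where the word law $\nu$ is dominated. So (ii) follows from Jensen's inequality with $N=n$. ∎

### 3.1 Rank Decompositions

The *rank tree* is the code tree of the $\gamma$ code of Elias (1975), applied to the ranks. A letter $\sigma\in[2^j,2^{j+1})$ has the path $1^j0$ followed by the $j$ low-order bits of $\sigma$. Nodes with a single child are contracted. We call the nodes $1^i$ the *spine*, and the subtree rooted at $1^j0$ *block $j$*.

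**Lemma 8** *The rank tree is $5$-regular for every $\mu$ with $\mu_1\ge\mu_2\ge\cdots$.*

**Proof** Contraction only deletes internal nodes, so we may ignore it. Let $J=\lfloor\log_2b\rfloor$. Let $V_b$ consist of the spine nodes $1^0,\dots,1^J$ and, for each $j$, the internal nodes of block $j$ whose depth inside the block is less than $2J-j$. These sets increase with $b$, and

$$|V_b|\le(J+1)+\sum_{j\le J}(2^j-1)+\sum_{j>J}2^{2J-j}\le3b.$$

A letter in a block $j\le J$ has no ancestor outside $V_b$. A letter in a block $j>J$ has $j-J$ such ancestors on the spine and at most $2(j-J)$ in its block. For such a letter $\sigma>b$, and

$$3(j-J)\le3\log_2(2\sigma/b)\le5\ln(er_\sigma/b).\qquad∎$$

## 4. Closing the Gap

We now prove the matching lower bound, using two families of sources. In the first, the predictor pays at the first occurrence of a rare word. In the second, it pays for estimating the probabilities of repeated words, on all time scales at once.

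These sources may mix slowly, so we control word counts without a spectral gap. For a function $\varphi$ on contexts and a word law $\nu$, put

$$\mathcal E_\nu(\varphi)=\sum_{au\sigma}\nu(au\sigma)\big(\varphi(u\sigma)-\varphi(au)\big)^2.$$

We write $\pi(\varphi)$ for the mean of $\varphi$ under $\pi$. The next two lemmas are proved in Appendix A.

**Lemma 9** *Consider a stationary order-$D$ source with word law $\nu$. Let $E$ be a set of words, and let $N_E$ be the number of times $1\le i\le n$ with $\mathbf X_{i-D}^i\in E$. Suppose that*

$$(\varphi(s)-\pi(\varphi))^2\le\Omega\,\big(\mathcal E_\nu(\varphi)+\pi(\varphi^2)/n\big)$$

*for every $\varphi$ and every context $s$ of a word in $E$. Then $\operatorname{Var}N_E\le2n\nu(E)+128\,n\,\Omega\,\nu(E)^2$.*

A *switching process* is specified by weights $\omega_j$ that sum to one and by letter distributions $p_j$. It has a hidden index with law $\omega$. At each step the index is redrawn from $\omega$ with probability $1/(D+1)$ and is otherwise kept. Given the indices, the letters are independent, and a letter with index $j$ has law $p_j$. The process is stationary, so the law of $D+1$ consecutive letters is a word law. A single index gives a memoryless process.

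**Lemma 10** *Let $\nu_0$ and $\pi$ be the word law and context law of a switching process. If $\max_\sigma p_j(\sigma)\le1/2$, then for all $s$ and $\varphi$,*

$$(\varphi(s)-\pi(\varphi))^2\le\frac{64\,\mathcal E_{\nu_0}(\varphi)}{\omega_j\,p_j(s)}.$$

### 4.1 First Occurrences

**Lemma 11** $n\rho(n)\lesssim R^*(n,D,\mu)$.

**Proof** We work at the critical level for $\tau=n$. Note that $nm\,p(u)=K^2e^{-Z(u)}$ for every middle $u$.

*Step 1: classes of letters.* For integers $i\ge0$ let $C_i=\{\sigma:i\le Y(\sigma)<i+1\}$, $k_i=|C_i|$ and $q_i=p(C_i)$. Then

$$q_iKe^i\le k_i\le Ke^{i+1}.\tag{13}$$

Call $i$ *active* if $k_i\ge2$ and $q_i\ge e^{-i/2}/10$.

The active classes have total mass at least $1/10$. Indeed, if $K\le20$, then $C_0$ contains the letters $1$ and $2$ and is active. If $K>20$, then by (13) the condition on $q_i$ implies the condition on $k_i$, and the classes that violate it have total mass below $0.3$.

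Every inactive class has $q_i\le e^{-i/2}/2$, so the inactive classes contribute at most $4$ to $\mathbb EY$. Hence for every $y\ge0$,

$$\sum_{i\text{ active}}q_i(1+i+y)\ \gtrsim\ 1+\mathbb EY+y.\tag{14}$$

*Step 2: the sources.* For each middle $u$ with $Z(u)\ge0$ and each active $i$, let

$$M=\max\Big\{2,\ \big\lfloor\min\{k_i,e^{Z(u)+i}\}^{1/2}\big\rfloor\Big\}.$$

Since $k_i\ge\max\{2,Ke^{i/2}/10\}$, we have

$$M\le k_i,\qquad M^2\le2k_i,\qquad M^2\le4e^{Z(u)+i},\qquad \ln M\gtrsim1+i+\min\{\ln K,Z(u)\}.\tag{15}$$

Choose $g=\lfloor k_i/M\rfloor$ disjoint groups of $M$ letters in $C_i$, and identify each group with $\mathbb Z_M$. Put $h=e^{-i-1}/(2K)$ and $z=h/(gM)$. Then $h/k_i\le z\le2h/k_i$.

A *tile* is a set of words $E=G\times\{u\}\times G'$, where $G$ and $G'$ are two of these groups, possibly equal. Give each tile an independent uniform shift $\theta_E\in\mathbb Z_M$.

Let $\Gamma'_u$ be the measure on pairs of letters that, for each tile with middle $u$, puts mass $Mz$ on each pair $(a,\sigma)\in G\times G'$ with $\sigma=a+\theta_E$. For $Z(u)<0$ let $\Gamma'_u=0$. The two marginals of $\Gamma'_u$ coincide and do not depend on $\theta$. Call them $p'$. On a grouped letter $p'$ equals $h$, so $p'\le p/2$. Define

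$$\Gamma_u=\Gamma_u'+\frac{(p-p')\otimes(p-p')}{1-p'(\Sigma)}.$$

Both marginals of $\Gamma_u$ equal $p$. We call the second term the *background*. It lies between $\frac14p\otimes p$ and $2p\otimes p$. By (13), it is at most $2e^{-2i}/K^2\le30z$ on every pair in a tile.

Our sources have the word laws

$$\nu_\theta(au\sigma)=m\,p(u)\,\Gamma_u(a,\sigma)+(\mu_a-t)_+\,\mathbf 1\{au\sigma=a^{D+1}\}.$$

The first $D$ letters and the last $D$ letters both have the law $\pi=mp+\sum_a(\mu_a-t)_+\delta_{a^D}$. So $\pi$ does not depend on $\theta$, and the source belongs to $\mathcal M_D(\mu)$.

Call a tile *clean* if it contains no word $a^{D+1}$ with $a\in C_0$. The second term of $\nu_\theta$ vanishes on a clean tile. The mass $\nu(E)$ of such a tile does not depend on $\theta$, and it lies between $mp(u)M^2z$ and $31mp(u)M^2z$. By (13) and activity, $z\lesssim e^{-3i/2}/K^2$. Together with (15) and $z\le2h/k_i$, this gives

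$$n\nu(E)\lesssim1,\qquad \nu(E)\lesssim m\,p(au)\quad\text{for all }a\in G.\tag{16}$$

*Step 3: a clean tile is visited.* Let $p(\varphi)$ be the mean of $\varphi$ under the product law. Since $\nu_\theta\ge mp/4$ on words, Lemma 10 with a single index gives

$$(\varphi(s)-p(\varphi))^2\le\frac{256\,\mathcal E_{\nu_\theta}(\varphi)}{m\,p(s)}.\tag{17}$$

Suppose first that $L\ge0$, so that $K^D/m\le n$. We have

$$\pi(\varphi)-p(\varphi)=\sum_a(\mu_a-t)_+\big(\varphi(a^D)-p(\varphi)\big),$$

and $p(a)=1/K$ for every letter in this sum. Hence (17) gives $(\pi(\varphi)-p(\varphi))^2\le256\,n\,\mathcal E_{\nu_\theta}(\varphi)$.

If instead $L<0$, then $t=\mu_2$ and $\pi\ge p/10$. In this case $(\pi(\varphi)-p(\varphi))^2\lesssim\pi(\varphi^2)$.

By (16) and (17), in both cases Lemma 9 applies to a clean tile with $\Omega\lesssim1/\nu(E)+n\lesssim1/\nu(E)$. Thus $\mathbb EN_E^2\lesssim n\nu(E)$, and for every $\theta$,

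$$\Pr(N_E>0)\ge\frac{(\mathbb EN_E)^2}{\mathbb EN_E^2}\gtrsim n\nu(E).\tag{18}$$

*Step 4: the first visit is informative.* On a clean tile $E$, the measure $\nu_\theta$ depends only on $\theta_E$. Let $\bar\nu$ be its average over $\theta_E$. Let $F(\theta_E,\mathbf X)=\ln(\nu_\theta(w)/\bar\nu(w))$, where $w$ is the first word of $E$ that occurs. Put $F=0$ if there is none.

For every fixed sequence, $e^F$ has mean one under the prior of $\theta_E$. The Donsker–Varadhan inequality therefore gives $I(\theta_E;\mathbf X)\ge\mathbb EF$.

Condition on $\theta$, on the time of the first visit, and on its context $au$. The last letter then has law proportional to $\nu_\theta(au\,\cdot)$ on $G'$. The measures $\nu_\theta(au\,\cdot)$ and $\bar\nu(au\,\cdot)$ have the same total mass on $G'$. So the conditional mean of $F$ is the Kullback–Leibler divergence between their normalizations.

Write this divergence as a sum of the nonnegative terms $P\ln(P/Q)-P+Q$, and keep only the term of $\sigma=a+\theta_E$. If the background there is $y\le30z$, this term is at least

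$$\frac1{31Mz}\int_z^{Mz}\ln\frac{y+v}{y+z}\,dv\ \ge\ \frac{M-1}{62M}\ln\Big(1+\frac{M-1}{62}\Big)\ \gtrsim\ \ln M.$$

With (18), we obtain $I(\theta_E;\mathbf X)\gtrsim n\nu(E)\ln M$.

*Step 5: summation.* For a given pair $(u,i)$ there are $g^2$ tiles, and $g^2M^2z=gMh\gtrsim q_i$. All of them are clean if $i>0$. If $g\ge2$, those with $G\ne G'$ are clean, and they make up at least half. If $i=0$ and $g=1$, then $M=2$ and the single tile is clean for all but at most two middles $u$. Each exceptional middle has $nmp(u)q_0\ln M\lesssim nmp(u)M^2z\lesssim1$.

Applying (2), (15), (14) and Lemma 2 in turn,

$$1+R^*\ \gtrsim\ nm\sum_{u:\,Z(u)\ge0}p(u)\sum_{i\text{ active}}q_i\big(1+i+\min\{\ln K,Z(u)\}\big)\ \gtrsim\ n\hat\rho(n).$$

It remains to show that $R^*\gtrsim1$. Give equal prior weight to two sources whose initial contexts consist of independent letters drawn from $\mu$. One is memoryless, and the other satisfies $X_i=X_{i-D}$. The event $X_1\ne X_{1-D}$ has probability at least $1/20$ and identifies the source. So $R^*\ge(\ln2)/20$, and Lemma 5 completes the proof. ∎

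### 4.2 Repeated Occurrences

Let $B(\tau)$ be the maximum, over levels $t$, of the number of words with $\tau m_tp_t(w)\ge1/2$. Put $\tau_j=n2^{-j}$.

**Lemma 12** *There is an absolute constant $j_0$ such that $\sum_{j\ge j_0}B(\tau_j)\lesssim R^*(n,D,\mu)$.*

**Proof** Take $j_0\ge6$. Only finitely many $j\ge j_0$ have $B(\tau_j)>0$. For each of them choose a maximizing level, with mass $m_j$ and distribution $p_j$. Put

$$\mathcal H_j=\{w:\tau_jm_jp_j(w)\ge1/2\},\qquad \omega_j=2^{-j/2}m_j.$$

Since $m_jp_j\le\mu$ and $\sum_{j\ge6}2^{-j/2}<1/2$, we can write $\mu=\omega_0p_0+\sum_{j\ge j_0}\omega_jp_j$ for some weight $\omega_0>0$ and distribution $p_0$.

Let $\nu_0$ be the word law of the resulting switching process. Its letter marginal is $\mu$. The index is kept for $D$ consecutive steps with probability at least $1/e$. Hence for $w\in\mathcal H_j$,

$$\nu_0(w)\ge\omega_jp_j(w)/e,\qquad n\,\omega_jp_j(w)\ge2^{j/2-1}.\tag{19}$$

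A *square* is a set of four words $\{2i-1,2i\}\times\{u\}\times\{2i'-1,2i'\}$. Distinct squares are disjoint.

Send a letter $a$ to the pair $\{2i-1,2i\}$ with $i=\max\{1,\lfloor a/2\rfloor\}$. Both letters of this pair have $p_j$-probability at least $p_j(a)$, because $p_j$ is non-increasing and $p_j(1)=p_j(2)$. At most three letters are sent to one pair. Applying this map to both ends of a word shows that $\mathcal H_j$ contains at least $B(\tau_j)/9$ squares.

For each square $q$ contained in some $\mathcal H_j$, let $j(q)$ be the largest such $j$. Then

$$\sum_qj(q)\ge\frac19\sum_{j\ge j_0}B(\tau_j).\tag{20}$$

Let $w_q$ be a word of $q$ with the least $\nu_0$-mass, and let $\delta_q=\nu_0(w_q)$. Draw independent variables $\theta_q$ uniformly from $[-\frac12,\frac12]$. Define

$$\nu_\theta(au\sigma)=\nu_0(au\sigma)+(-1)^{a+\sigma}\theta_q\delta_q\qquad\text{for }au\sigma\in q,$$

and let $\nu_\theta=\nu_0$ on all other words. The perturbation cancels when it is summed over $a$ or over $\sigma$. So $\nu_\theta$ defines a source in $\mathcal M_D(\mu)$ whose context law does not depend on $\theta$. Also $\nu_\theta\ge\nu_0/2$, and hence $\mathcal E_{\nu_0}\le2\mathcal E_{\nu_\theta}$.

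Fix $q$, and write $w=w_q$ and $j=j(q)$. By Lemma 10, Lemma 9 applies to $E=\{w\}$ with $\Omega=128/(\omega_jp_j(w))$. The estimator $\pm(N_E/(n\delta_q)-1)$, with the sign of the perturbation at $w$, is unbiased for $\theta_q$. Since $\nu_\theta(w)\le\frac32\delta_q$, its variance is

$$\lesssim\frac1{n\delta_q}+\frac1{n\omega_jp_j(w)}\ \lesssim\ 2^{-j/2},$$

where the last step is by (19).

The prior of $\theta_q$ has differential entropy zero. The Gaussian maximum-entropy bound therefore gives $I(\theta_q;\mathbf X)\ge\frac j4\ln2-C$ for an absolute constant $C$. This is at least $j/10$ once $j_0$ is large enough. The lemma follows from (2) and (20). ∎

### 4.3 The Minimax Redundancy

**Theorem 13** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $k\ge2$ and $D\ge1$, and let $\mu$ be any letter distribution with $\max_\sigma\mu_\sigma\le9/10$. Run DECO with the rank tree of $\mu$ and any depth bound $D'\ge D$. Then*

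$$c\,\Phi(n,D,\mu)\ \le\ R^*(n,D,\mu)\ \le\ \sup_{P\in\mathcal M_D(\mu)}\bar R_{\rm DECO}(P)\ \le\ C\,\Phi(n,D,\mu).$$

*Moreover, if $\mathbf x_{1-D}^n$ has empirical letter distribution $\mu$, then $R_{\rm DECO}(\mathbf x,P)\le C\,\Phi(n+D,D,\mu)$ for every order-$D$ source $P$.*

**Proof** The upper bounds follow from Theorem 7 and Lemma 8. For the point-wise bound, note that $(n_w/(n+D))_w$ is dominated.

For the lower bound put $\Lambda(\tau)=\tau\rho(\tau)$. For all $y,p>0$,

$$y\ln_+\frac e{\max\{p,y\}}\le y\ln_+\frac e{\max\{p,2y\}}+2\min\{1,y\},$$

$$\min\{1,y\}\le\tfrac12\min\{1,2y\}+\mathbf 1\{y\ge\tfrac12\}.$$

Apply these with $y=\tau m_tp_t(s\sigma)$ and $p=p_t(\sigma)$, sum over words, and take the supremum over levels. This gives

$$\Lambda(\tau)\le\tfrac12\Lambda(2\tau)+2A(\tau),\qquad A(\tau)\le\tfrac12A(2\tau)+B(\tau).\tag{21}$$

The series $\sum_j\Lambda(\tau_j)$ and $\sum_jA(\tau_j)$ converge, because $\Lambda(\tau)\le\tau\ln(ek)$ and $A(\tau)\le\tau$. Thus

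$$\Phi(n,D,\mu)\ \le\ \sum_{j\ge1}\Lambda(\tau_j)\ \lesssim\ \Lambda(n)+A(n)+\sum_{j\ge1}B(\tau_j)\ \lesssim\ n\rho(n)+\sum_{j\ge j_0}B(\tau_j).$$

The first step uses the monotonicity of $\rho$. The second sums (21) over $j\ge1$. The third uses Lemma 5 and the bound $B(\tau_j)\le2A(n)$ for $j<j_0$. Lemmas 11 and 12 bound the last two terms by a constant times $R^*$. ∎

**Remark 14** The number $9/10$ can be replaced by any constant below one, which changes only $c$ and $C$. Some such condition is needed. As $\mu$ tends to a point mass with $k$ and $n$ fixed, $R^*$ tends to zero, whereas DECO still pays for learning the dominant letter.

**Remark 15** A compressor that uses empirical ranks must transmit them. If $k'$ letters occur, their order takes $\ln k'!$ nats. Taking $t=1/(n+D)$ in (4) shows that $\Phi(n+D,D,\mu)\ge k'\ln k'$. So the order is absorbed by the bound, and only the set of letters that occur is an additional cost.

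### 4.4 Evaluating the Bound

We evaluate $\Phi$ in two cases. The first gives a finite-sample lower bound for the unrestricted class.

**Corollary 16** *For all $n\ge1$, $k\ge2$ and $D\ge1$, the minimax average redundancy and the minimax point-wise redundancy of the class of all order-$D$ sources are both within absolute constant factors of*

$$\begin{cases}n\ln k,& n\le k^D;\\ n\ln(ek^{D+1}/n),& k^D\le n\le k^{D+1};\\ k^{D+1}\ln(en/k^{D+1}),& n\ge k^{D+1}.\end{cases}$$

**Proof** Let $\mu$ be uniform. Theorem 13 gives the lower bound $c\,\Phi$. Every probability measure on words is dominated, so Theorem 7(i) with $N=n$ gives the upper bound $C\,\Phi$ for every sequence.

Here $p_t$ is uniform and $m_t$ ranges over $(0,1]$. The supremum in (4) is attained at $m_t=\min\{1,k^{D+1}/\tau\}$. It equals $\min\{\ln(ek),\ln(ek^{D+1}/\tau)\}$ for $\tau\le k^{D+1}$, and $k^{D+1}/\tau$ for larger $\tau$. Integrating gives the claim. ∎

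**Corollary 17** *Let $\mu_j\propto j^{-\alpha}$ for $1\le j\le k$, where $\alpha>1$. Up to factors that depend only on $\alpha$ and $D$, the minimax redundancy $R^*(n,D,\mu)$ equals $n^{(D+1)/(D+\alpha)}$ for $n\le k^{D+\alpha}$, and $k^{D+1}\ln(en/k^{D+\alpha})$ for larger $n$.*

**Proof** In this proof, constants may depend on $\alpha$ and $D$. Given $\tau$, take the largest level with $L\le0$. At this level either $L=0$ or $t=\mu_2$.

Since $f(w)\le Y(w)+\min\{\kappa,|L|\}$, inequalities (7) and (9) bound $\rho$ from above. Evaluating (4) at this level bounds it from below. Together they give

$$\rho(\tau)\asymp m\big[1+\mathbb EY+\min\{\ln K,|L|\}\big].$$

For Zipf's law, $K_t\asymp\min\{k,t^{-1/\alpha}\}$ and $\mathbb EY\lesssim1$.

If $L<0$, then $t=\mu_2$, so $\tau\lesssim1$ and $\rho(\tau)\asymp1$. If $L=0$, then $\tau t=K^D$, and so

$$\tau\rho(\tau)\asymp\tau m=K^{D+1}\asymp\min\{k,\tau^{1/(D+\alpha)}\}^{D+1}.$$

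Integrate, and apply Theorem 13 with Remark 14. ∎

## 5. Examining Huffman and Other Decompositions

Theorems 7 and 13 show that DECO with a $\beta$-regular tree is within a factor $O(\beta)$ of the best predictor. We use this to assess the trees that Begleiter and El-Yaniv (2006) compared experimentally. We begin with Huffman's tree, under letter frequencies that decay no faster than a power law.

**Theorem 18** *Suppose that $\mu$ is positive and that $\mu_i/\mu_j\le(ej/i)^\alpha$ for all $i\le j$, where $\alpha\ge1$. Then the Huffman tree of $\mu$ is $10\alpha$-regular. Hence DECO with this tree has average redundancy $\lesssim\alpha R^*(n,D,\mu)$ on $\mathcal M_D(\mu)$, for all $n$ and $D$.*

**Proof** We use two consequences of Huffman's rule of merging the two lightest items (cf. Gallager, 1978).

First, a node weighs at most half as much as its grandparent. This is because the sibling of its parent is at least as heavy as the node itself.

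Second, at most $2K_y$ internal nodes have weight at least $y$. Indeed, just before the first such node is formed, all items but one weigh at least $y/2$. Each of these items contributes at least $1/2$ to $K_y$, and the number of remaining merges is one less than the number of items.

Given $b\ge1$, let $y$ be the least number in $[\mu_k,1]$ with $K_y\le b$. Let $V_b$ be the set of internal nodes of weight at least $y$. These sets increase with $b$, and $|V_b|\le2b$. If $r_\sigma\le b$, then $\mu_\sigma\ge y$ and all ancestors of $\sigma$ lie in $V_b$.

Otherwise $z=\mu_\sigma<y$ and $K_y=b$. At most $1+2\log_2(y/z)$ ancestors of $\sigma$ lie outside $V_b$. Let $J$ be the number of letters heavier than $\sqrt{yz}$. The hypothesis gives $J\le e\sigma(z/y)^{1/(2\alpha)}$. Hence

$$b=K_y\le J+\sqrt{z/y}\;K_{\sqrt{yz}}\le4r_\sigma(z/y)^{1/(2\alpha)}.$$

So $\ln(y/z)\le2\alpha\ln(4r_\sigma/b)$, and at most $10\alpha\ln(er_\sigma/b)$ ancestors lie outside $V_b$. ∎

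The hypothesis cannot be dropped. When a geometric head is followed by a long tail, Huffman's tree places the tail too deep.

**Theorem 19** *There are arbitrarily large $n$ and $k$, with distributions $\mu$ satisfying $\mu_1=1/2$ and sources $P\in\mathcal M_1(\mu)$, such that DECO with the Huffman tree of $\mu$ and any depth bound $D'\ge1$ satisfies*

$$\frac{\bar R_{\rm DECO}(P)}{R^*(n,1,\mu)}\ \gtrsim\ \frac{\ln n}{\ln\ln n}\ \asymp\ \frac{k^{1/3}}{\ln k}.$$

**Proof** Let $h$ be large, and let $M$ be the least power of two that is at least $h^3$. Take $h$ *head* letters with $\mu_j=2^{-j}$, and $M$ *tail* letters of probability $2^{-h}/M$ each. Put $k=h+M$ and $n=M2^{h-1}$.

Since $\mu$ is dyadic, its Huffman tree has a path $v_1,\dots,v_h$, where $v_j$ separates the letter $j$ from all later letters. Let $P$ repeat the previous letter with probability $1/2$, and otherwise draw a fresh letter from $\mu$.

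Fix a time $n/2<i<n$. Under $P$, correlations at lag $l$ equal $2^{-l}$, so the count of any set of letters has variance at most three times its mean. Consider the counts in $\mathbf X_1^{i-1}$ of each head letter and of the whole tail. Each has mean at least $M/4$. By Chebyshev's inequality, with probability $1-O(h/M)$ all of them are within ten percent of their means.

On this event, at least $M/3$ tail letters are absent from $\mathbf X_0^{i-1}$. With conditional probability at least $2^{-h}/6$, the letter $X_i$ is one of them.

Suppose this happens, and consider the prediction of $X_{i+1}$. By (3), the prediction at $v_j$ is a convex combination of two estimates. The estimate of the empty context gives the tail's branch probability at most $2/3$. The estimate of the new context $X_i$ gives it probability $1/2$.

So DECO assigns probability at most $(2/3)^h$ to the event $X_{i+1}=X_i$, while $P$ assigns it at least $1/2$. The divergence between the two predictions is at least $\frac h2\ln\frac32-\ln2$. The average redundancy is the sum of the expected divergences over all times. Hence $\bar R_{\rm DECO}(P)\gtrsim n2^{-h}h\asymp Mh$.

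To bound $R^*$, consider the following predictor. After a tail letter, it predicts uniformly. After each head letter, it uses an add-half estimator on $h+1$ outcomes, with the tail merged into one outcome and then divided uniformly. For every source in $\mathcal M_1(\mu)$, its average redundancy is at most

$$h\Big(\frac h2\ln n+\ln(h+1)\Big)+2n2^{-h}\ln k\ \lesssim\ M\ln h.$$

The ratio is therefore $\gtrsim h/\ln h$, and $h\asymp\ln n\asymp k^{1/3}$. ∎

Finally, we consider trees chosen without any knowledge of the frequencies.

**Theorem 20** *A tree of height $h$ is $h$-regular for every $\mu$. Hence DECO with any tree of height $O(\log k)$ has average redundancy $O(\log k)\,R^*(n,D,\mu)$ on $\mathcal M_D(\mu)$, for all $n$, $D$ and $\mu$. No predictor that is independent of $\mu$ guarantees a factor $o(\log k)$.*

**Proof** Let $V_b$ be the set of ancestors of the letters with $r_\sigma\le b$. There are at most $b$ such letters, so $|V_b|\le hb$. Every other letter has at most $h\le h\ln(er_\sigma/b)$ ancestors.

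For the last claim take $n=D=1$ and fix a letter $a$. Some letter $\sigma\ne a$ has $Q(\sigma\mid a)\le1/(k-1)$. Against the memoryless uniform source on $\{a,\sigma\}$, the redundancy of $Q$ is at least $\frac14\ln(k-1)-\frac12\ln2$. For this letter distribution, $R^*\le\ln2$. ∎

**Remark 21** A tree built by uniformly random merges has the shape of a random binary search tree, so its height is $O(\log k)$ with high probability (Devroye, 1986).

By contrast, CTW with the $k$-ary add-half estimator can lose a factor of order $k$. On $N$ symbols that use only two letters, this estimator equals the binary one times $\prod_{0\le j<N}\frac{j+1}{j+k/2}$. So with depth one and a fair coin on two letters, its redundancy is at least $\frac{k-2}2\ln n-O_k(1)$, while $R^*=O(\ln n)$.

The factors $O(1)$, $O(\log k)$ and $\Omega(k)$ are in the same order as the losses that Begleiter and El-Yaniv measured on text for Huffman trees, random trees and multi-alphabet CTW.

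## 6. Related Work

CTW is due to Willems et al. (1995). Its hierarchical form was proposed by Tjalkens et al. (1994) and developed by Volf (2002). The closest upper bound to ours is that of Begleiter and El-Yaniv (2006). It charges each node according to its visit count and the size of its context tree. It does not use the fact that the letter frequencies also limit which contexts can occur, and it has no matching lower bound.

For fixed $k$ and $D$, Jacquet and Szpankowski (2004) determined the point-wise minimax redundancy up to a vanishing term. Finite-sample lower bounds for Markov sources go back to Davisson (1983). Tatwawadi et al. (2018) reached lengths of order $k^2$ for first-order chains. The analysis of Han et al. (2021) gives the rate $k^{D+1}\ln(n/k^{D+1})$ for $n\ge C_Dk^{D+1}$, with constants that depend on $D$.

Like Lemma 12, these finite-sample works bound mutual information through the squared error of an estimator. They control this error by mixing or spectral-gap estimates, and they do not treat a general prescribed letter distribution. Table 1 summarizes the comparison.

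| Source | Order | Length | Letter frequencies | Type of result |
|---|---|---|---|---|
| Jacquet and Szpankowski (2004) | fixed | $n\to\infty$ | not used | exact asymptotics |
| Begleiter and El-Yaniv (2006) | any | any | node counts | upper bound |
| Tatwawadi et al. (2018) | $1$ | $n\ge Ck^2$ | not used | matching up to constants |
| Han et al. (2021) | fixed | $n\ge C_Dk^{D+1}$ | not used | matching up to constants depending on $D$ |
| Theorem 13 | any $D\ge1$ | any | any $\mu$ with $\mu_1\le9/10$ | matching up to absolute constants |

Table 1: Redundancy bounds for Markov sources.

For memoryless sources, large alphabets were treated by Orlitsky and Santhanam (2004) and by Szpankowski and Weinberger (2012). Constraints on letter probabilities have been studied through envelope classes (Boucheron et al., 2009; Acharya et al., 2014; Ben-Hamou et al., 2016). There a power law with exponent $\alpha$ gives redundancy of order $n^{1/\alpha}$, which is the exponent of Corollary 17 read at $D=0$. Ben-Hamou et al. also express the redundancy as an integral over time. Feder et al. (2026) obtain sharp rates for memoryless Zipf sources with unknown labels.

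Several of our tools come from elsewhere. Coding a letter by its rank is the idea of Elias (1975). The last inequality in (8) is the elementary case of the correlation gap (Agrawal et al., 2012). Lemma 9 applies the resolvent method of Kipnis and Varadhan (1986), in the non-reversible form used by Sethuraman et al. (2000). The signed squares in Lemma 12 are the usual margin-preserving moves for contingency tables.

## 7. Concluding Remarks

Theorem 13 gives a redundancy lower bound that is valid at every length, and shows that alphabet decomposition attains it up to a constant factor. Only the ranks of the letters are needed. In the worst case over sources of a given order, neither exact frequencies nor a different estimator can gain more than a constant factor. Huffman's tree has the same guarantee under power laws, but not in general.

The result has three limits. First, our constants are large, so the theorems do not predict whether the rank tree will beat Huffman's on a particular file. Second, the guarantee is a worst case over all sources of a given order. Sources with small context trees can be much easier, and we do not have a matching bound that accounts for both tree size and letter frequencies. Third, sequences that consist almost entirely of one letter are excluded, and they require a different algorithm.

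## Appendix A. On Word Counts: Proofs of Lemmas 9 and 10

In both proofs, $S_i=\mathbf X_{i-D+1}^i$ denotes the context after time $i$.

**Proof of Lemma 9** Let $\mathsf P$ be the transition operator of the chain $(S_i)$, and let $h(s)$ be the probability that the next word lies in $E$ when the context is $s$. The difference $N_E-\sum_{i=0}^{n-1}h(S_i)$ is a sum of martingale differences, and its second moment is at most $n\nu(E)$.

Put $F=h-\nu(E)$. Let $\varphi$ solve $\varphi/n+\varphi-\mathsf P\varphi=F$, and let $\Delta=\mathcal E_\nu(\varphi)+\pi(\varphi^2)/n$. By stationarity, $\pi(\varphi\,(\varphi-\mathsf P\varphi))=\frac12\mathcal E_\nu(\varphi)$. Hence

$$\tfrac12\Delta\le\pi(F\varphi)=\sum_s\pi(s)h(s)\big(\varphi(s)-\pi(\varphi)\big)\le\nu(E)\sqrt{\Omega\Delta},$$

and so $\Delta\le4\Omega\nu(E)^2$. Now write

$$\sum_{i=0}^{n-1}F(S_i)=\frac1n\sum_{i=0}^{n-1}\varphi(S_i)+\varphi(S_0)-\varphi(S_n)+\sum_{i=0}^{n-1}\big(\varphi(S_{i+1})-\mathsf P\varphi(S_i)\big).$$

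Each of the first three terms has second moment at most $\pi(\varphi^2)\le n\Delta$. The last term is a sum of martingale differences, each with second moment at most $\mathcal E_\nu(\varphi)\le\Delta$. So the left side has second moment at most $16n\Delta\le64n\Omega\nu(E)^2$. Combining the two estimates by $(x+y)^2\le2x^2+2y^2$ gives the lemma. ∎

**Proof of Lemma 10** All probabilities refer to the switching process, whose index at time $i$ we denote by $H_i$. Let $G_i=\varphi(S_i)-\varphi(S_{i-1})$, which is a function of $\mathbf X_{i-D}^i$. Then $\mathbb EG_i=0$ and $\mathbb EG_i^2=\mathcal E$, where $\mathcal E=\mathcal E_{\nu_0}(\varphi)$.

Place $s$ at the times $1-D,\dots,0$. For $1\le i\le D$, let $\mathcal A_i$ be the event that at all times $i-D,\dots,0$ the index equals $j$ and the letters agree with $s$. Since $p_j\le1/2$,

$$\Pr(\mathcal A_i)\ge\omega_j\,p_j(s)\,2^{i-1}/e.$$

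Given $H_0$, the future is independent of the past. So for $i\le D$, the Cauchy–Schwarz inequality gives

$$|\mathbb E[G_i\mid\mathcal A_1]|=|\mathbb E[G_i\mid\mathcal A_i]|\le2^{-(i-1)/2}\sqrt{\frac{e\,\mathcal E}{\omega_jp_j(s)}}.$$

Let $\lambda=D/(D+1)$. For $i>D$, the law of $H_{i-D}$ given $\mathcal A_1$ is $\lambda^{i-D}\delta_j+(1-\lambda^{i-D})\omega$. Since $\mathbb EG_i=0$,

$$|\mathbb E[G_i\mid\mathcal A_1]|=\lambda^{i-D}\,\big|\mathbb E[G_i\mid H_{i-D}=j]\big|\le\lambda^{i-D}\sqrt{\mathcal E/\omega_j}.$$

The series $\sum_{i\ge1}\mathbb E[G_i\mid\mathcal A_1]$ telescopes to $\pi(\varphi)-\varphi(s)$. Also,

$$\sum_{i>D}\lambda^{i-D}=D\le2\cdot2^{D/2}\le2\,p_j(s)^{-1/2}.$$

Therefore

$$|\varphi(s)-\pi(\varphi)|\le\Big(\frac{\sqrt e}{1-2^{-1/2}}+2\Big)\sqrt{\frac{\mathcal E}{\omega_jp_j(s)}}\le8\sqrt{\frac{\mathcal E}{\omega_jp_j(s)}}.\qquad∎$$
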